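\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A Short Proof of the Reduction of Matrix Equation $X=Af(X)B+C$ to a Stein Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the complex matrix equation $X=Af(X)B+C$, where $f(X)$ is $X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$. Zhou, Lam and Duan proved that it is solvable exactly when an auxiliary standard Stein equation is, and they expressed its general solution through that of the Stein equation. They also proved that unique solvability of the Stein equation implies that of the original equation, and that the converse holds for $\overline{X}$ and $X^{\mathrm{H}}$. We obtain all of these statements from one reversible change of unknowns, which splits the Stein equation into the original equation and a homogeneous one. The proof uses no Kronecker product, real representation, canonical form or rank computation. It applies unchanged when the right hand side has several terms with the same $f$.
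\end{abstract}

\section{Introduction}

The Stein equation is a basic tool in the stability theory of discrete-time linear systems, and both closed-form and iterative methods are available for it. It is therefore useful to know when other matrix equations can be reduced to it. One such family is
\begin{equation}
X=Af(X)B+C, \label{eqX}
\end{equation}
in which $A,B,C$ are given complex matrices and $f(X)$ is $X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$. Jiang and Wei \cite{jw} treated the case $f(X)=\overline{X}$ by a real representation, which doubles the dimensions. Zhou, Lam and Duan \cite{zld} associated with each of the three cases a standard Stein equation
\begin{equation}
W=\mathcal{A}W\mathcal{B}+\mathcal{C} \label{eqW}
\end{equation}
whose unknown has the size of $X$. Their main theorem says that (\ref{eqX}) and (\ref{eqW}) are solvable together, and that the solutions of (\ref{eqX}) are the matrices $\frac12(W+Af(W)B+C)$ with $W$ solving (\ref{eqW}). It also says that unique solvability passes from (\ref{eqW}) to (\ref{eqX}), and in the opposite direction when $f(X)$ is $\overline{X}$ or $X^{\mathrm{H}}$. The three cases are Theorems 1, 4 and 7 of \cite{zld}, and a version with several terms is Theorem 11. (Results are numbered as in the arXiv versions throughout.)

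The proof in \cite{zld} vectorizes each equation, separates the spectral subspaces of the resulting matrix at $1$ and $-1$, and parametrizes the solutions by generalized inverses. The converse uniqueness statement takes five further lemmas on real representations and ranks (Lemmas 9--13).

Parts of the theorem have since received shorter arguments. The closest work is that of Chiang \cite{chiang}, who allows a periodic $f$ and averages the orbit of $W$ under the right hand side of (\ref{eqX}). This gives the solvability statement, the general solution and the first uniqueness implication, also for several terms. It does not give the converse implication, and Section 6 of \cite{chiang} asks which properties of $f$ make the two uniqueness conditions agree. For $f(X)=X^{\mathrm{H}}$, the eigenvalue criterion for uniqueness is also a corollary of the criteria for generalized Sylvester equations in \cite{dipr1}. In other settings, De Ter\'an, Iannazzo, Poloni and Robol \cite[Lemma 18]{dipr2} and Josz \cite{josz} compare uniqueness for an equation containing conjugates with uniqueness for a doubled system. They add the two unknowns of that system and, if the sum vanishes, multiply by $\mathrm{i}$.

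In this paper we prove the whole theorem by a single change of unknowns. We write (\ref{eqW}) as two equations that are exchanged when their unknowns are exchanged, and we take their sum and difference. The sum is (\ref{eqX}). The difference is the homogeneous form of (\ref{eqX}) with the opposite sign, and for $\overline{X}$ and $X^{\mathrm{H}}$ a factor $\mathrm{i}$ removes that sign. The midpoint formula is due to \cite{zld}, its reading as an average to \cite{chiang}, and the factor $\mathrm{i}$ is the device of \cite{dipr2,josz}. The simplification comes from keeping the difference together with the sum. The reduction is then a bijection, from which solvability, the general solution and both uniqueness implications can be read off.

The paper is arranged as follows. Section \ref{sec2} fixes the notation and proves the classical uniqueness criterion for (\ref{eqW}). The change of unknowns is made in Section \ref{sec3}. It is applied to equation (\ref{eqX}) in Section \ref{sec4} and to the equation with several terms in Section \ref{sec5}. Section \ref{sec6} concludes.

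\section{\label{sec2}Notations and Preliminaries}

We write $A^{\mathrm{T}}$, $\overline{A}$ and $A^{\mathrm{H}}$ for the transpose, conjugate and conjugate transpose of $A$, and $\lambda\{A\}$ for the spectrum of a square matrix. The unknowns and the matrix $C$ lie in $\mathbf{C}^{m\times n}$. If $f(X)=\overline{X}$, then $A\in\mathbf{C}^{m\times m}$ and $B\in\mathbf{C}^{n\times n}$. In the other two cases $A,B\in\mathbf{C}^{m\times n}$. ``Has a unique solution'' means ``has exactly one solution''. A real-linear map $L$ of $\mathbf{C}^{m\times n}$ into itself is \emph{conjugate-linear} if $L(\mathrm{i}Z)=-\mathrm{i}L(Z)$ for all $Z$.

The following classical lemma (see, for example, \cite[Chapter 4]{hj}) plays no part in the reduction. It serves only to express unique solvability of (\ref{eqW}) by eigenvalues, and we include a proof for completeness.

\begin{lemma}
\label{lem1}Let $\mathcal{A}\in\mathbf{C}^{m\times m}$, $\mathcal{B}\in\mathbf{C}^{n\times n}$ and $\mathcal{C}\in\mathbf{C}^{m\times n}$. Equation (\ref{eqW}) has a unique solution if and only if $\eta\gamma\neq1$ for all $\eta\in\lambda\{\mathcal{A}\}$ and $\gamma\in\lambda\{\mathcal{B}\}$.
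\end{lemma}

\begin{proof}
Equation (\ref{eqW}) is a square linear system, so it has a unique solution exactly when $\mathscr{N}=\{W:W=\mathcal{A}W\mathcal{B}\}$ is zero. If $\mathcal{A}u=\eta u$ and $v^{\mathrm{T}}\mathcal{B}=\gamma v^{\mathrm{T}}$ with $u,v\neq0$ and $\eta\gamma=1$, then $0\neq uv^{\mathrm{T}}\in\mathscr{N}$. Conversely, suppose that $\mathscr{N}\neq0$. Left multiplication by $\mathcal{A}$ preserves $\mathscr{N}$, so some nonzero $W\in\mathscr{N}$ satisfies $\mathcal{A}W=\eta W$, and then $W=\eta W\mathcal{B}$. A nonzero column of $W$ gives $\eta\in\lambda\{\mathcal{A}\}$, and a nonzero row gives $\eta\neq0$ and $1/\eta\in\lambda\{\mathcal{B}\}$.
\end{proof}

\section{\label{sec3}A Basic Result on Real-Linear Equations}

The next proposition contains the entire reduction.

\begin{proposition}
\label{prop1}Let $L$ be a real-linear map of $\mathbf{C}^{m\times n}$ into itself, and let $C\in\mathbf{C}^{m\times n}$. Then the equation
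\begin{equation}
X=L(X)+C \label{eqE}
\end{equation}
is solvable if and only if the equation
\begin{equation}
W=L(L(W))+L(C)+C \label{eqA}
\end{equation}
is solvable. More specifically:

\begin{enumerate}
\item Every solution of (\ref{eqE}) solves (\ref{eqA}).

\item The solutions of (\ref{eqE}) are exactly the matrices $\frac12(W+L(W)+C)$, where $W$ ranges over the solutions of (\ref{eqA}).

\item If (\ref{eqA}) has a unique solution, then so does (\ref{eqE}), and the two solutions coincide. If $L$ is conjugate-linear, the converse also holds.
\end{enumerate}
\end{proposition}

\begin{proof}
With $V=L(W)+C$ as a second unknown, (\ref{eqA}) becomes
\[
W=L(V)+C,\qquad V=L(W)+C.
\]
Substitute $W=X+Y$ and $V=X-Y$, and take half the sum and half the difference of the two equations. Both steps are reversible, and the result is
\begin{equation}
X=L(X)+C,\qquad Y=-L(Y). \label{eqS}
\end{equation}
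Hence $(X,Y)\mapsto W=X+Y$ is a bijection from the solutions of (\ref{eqS}) onto those of (\ref{eqA}), under which $X=\frac12(W+V)=\frac12(W+L(W)+C)$. Since $Y=0$ always solves the second equation in (\ref{eqS}), this gives Item 1, Item 2 and the first half of Item 3.

If $L$ is conjugate-linear, then $Y=\mathrm{i}Z$ turns the second equation in (\ref{eqS}) into $Z=L(Z)$, the homogeneous form of the first. So if (\ref{eqE}) has a unique solution, then $Y=0$ is forced, and (\ref{eqA}) has a unique solution too.
\end{proof}

\begin{remark}
For Items 1 and 2 alone, the averaging argument of \cite{chiang}, restricted to period two, is about as short as the proof above. What is saved is the separate argument for the converse in Item 3. The splitting (\ref{eqS}) is an affine form of the familiar decomposition of a space under an involution, and of its splitting into real and imaginary parts when the involution is conjugate-linear.
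\end{remark}

The converse in Item 3 can fail if $L$ is not conjugate-linear.

\begin{example}
\label{ex1}Let $m=n=1$ and $L(x)=-x$, as in \cite[Section 2]{chiang}. Then (\ref{eqE}) has the unique solution $C/2$. The second equation in (\ref{eqS}) reads $y=y$, so every complex number solves (\ref{eqA}). This is equation (\ref{eqX}) with $f(X)=X^{\mathrm{T}}$, $A=-1$ and $B=1$.
\end{example}

\section{\label{sec4}Equation $X=Af(X)B+C$}

Put $\mathcal{C}=Af(C)B+C$, and define $\mathcal{A}$ and $\mathcal{B}$ by the following table.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|l}
f(X) & \mathcal{A} & \mathcal{B} & \text{eigenvalue condition}\\ \hline
X^{\mathrm{T}} & AB^{\mathrm{T}} & A^{\mathrm{T}}B & \eta\gamma\neq1\ \text{ for all }\eta,\gamma\in\lambda\{AB^{\mathrm{T}}\}\\
\overline{X} & A\overline{A} & \overline{B}B & \eta\gamma\neq1\ \text{ for all }\eta\in\lambda\{A\overline{A}\},\ \gamma\in\lambda\{\overline{B}B\}\\
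X^{\mathrm{H}} & AB^{\mathrm{H}} & A^{\mathrm{H}}B & \overline{\eta}\gamma\neq1\ \text{ for all }\eta,\gamma\in\lambda\{AB^{\mathrm{H}}\}
\end{array}
\]
We can now prove Theorems 1, 4 and 7 of \cite{zld} together.

\begin{theorem}
\label{th1}Let $f(X)$ be $X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$, and let $\mathcal{A},\mathcal{B},\mathcal{C}$ be as above. Then equation (\ref{eqX}) is solvable if and only if the Stein equation (\ref{eqW}) is solvable. More specifically:

\begin{enumerate}
\item Every solution of (\ref{eqX}) solves (\ref{eqW}).

\item As $W$ ranges over all solutions of (\ref{eqW}), the matrix
\[
X=\tfrac12\left(W+Af(W)B+C\right)
\]
ranges over all solutions of (\ref{eqX}).

\item If (\ref{eqW}) has a unique solution $W^{\star}$, then (\ref{eqX}) has the unique solution $X^{\star}=W^{\star}$. If $f(X)$ is $\overline{X}$ or $X^{\mathrm{H}}$, then conversely (\ref{eqW}) has a unique solution whenever (\ref{eqX}) does.

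\item Equation (\ref{eqW}) has a unique solution if and only if the eigenvalue condition in the table holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Items 1--3.} The map $L(X)=Af(X)B$ is real-linear, and it is conjugate-linear for $\overline{X}$ and $X^{\mathrm{H}}$. In each row of the table, $L(L(W))=Af(Af(W)B)B=\mathcal{A}W\mathcal{B}$. Thus (\ref{eqX}) and (\ref{eqW}) are (\ref{eqE}) and (\ref{eqA}), and Proposition \ref{prop1} applies.

\textit{Proof of Item 4.} Apply Lemma \ref{lem1}, in which only nonzero eigenvalues matter. The second row is immediate. For the other rows, recall that $PQ$ and $QP$ have the same nonzero eigenvalues. Hence those of $A^{\mathrm{T}}B=(B^{\mathrm{T}}A)^{\mathrm{T}}$ are those of $AB^{\mathrm{T}}$, and those of $A^{\mathrm{H}}B=(B^{\mathrm{H}}A)^{\mathrm{H}}$ are the conjugates of those of $AB^{\mathrm{H}}$.
\end{proof}

By Example \ref{ex1}, the converse in Item 3 is false for $X^{\mathrm{T}}$, as was already noted in \cite{zld}. The exact uniqueness criterion in that case can be found in \cite{chiangT}.

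The same bijection gives the number of free real parameters, which is obtained from rank identities in Corollaries 1 and 3 of \cite{zld}.

\begin{corollary}
Let $f(X)$ be $\overline{X}$ or $X^{\mathrm{H}}$, and suppose that (\ref{eqX}) is solvable. Then its solutions form a real affine space whose dimension is the complex dimension of $\mathscr{N}=\{W:W=\mathcal{A}W\mathcal{B}\}$.
\end{corollary}

\begin{proof}
The solution set is a translate of $\mathscr{S}=\{Z:Z=Af(Z)B\}$. The proof of Proposition \ref{prop1}, taken with $C=0$, shows that $\mathscr{N}=\mathscr{S}\oplus\mathrm{i}\mathscr{S}$ over $\mathbf{R}$. Hence $\dim_{\mathbf{R}}\mathscr{S}=\dim_{\mathbf{C}}\mathscr{N}$.
\end{proof}

\section{\label{sec5}The Equation with Several Terms}

Let $N\geq0$, let $A_{j}$ and $B_{j}$ have the sizes prescribed for $A$ and $B$ in Section \ref{sec2}, and consider
\begin{equation}
X=\sum_{j=0}^{N}A_{j}f(X)B_{j}+C \label{eqGX}
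\end{equation}
together with
\begin{equation}
W=\sum_{j=0}^{N}\sum_{k=0}^{N}A_{j}f\left(A_{k}f(W)B_{k}\right)B_{j}+\sum_{j=0}^{N}A_{j}f(C)B_{j}+C. \label{eqGW}
\end{equation}
The following is Theorem 11 of \cite{zld}, where only an indication of proof is given.

\begin{theorem}
Let $f(X)$ be $X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$. Then (\ref{eqGX}) is solvable if and only if (\ref{eqGW}) is solvable. More specifically:

\begin{enumerate}
\item Every solution of (\ref{eqGX}) solves (\ref{eqGW}).

\item The solutions of (\ref{eqGX}) are exactly the matrices
\[
X=\frac12\Big(W+\sum_{j=0}^{N}A_{j}f(W)B_{j}+C\Big),
\]
where $W$ ranges over the solutions of (\ref{eqGW}).

\item If (\ref{eqGW}) has a unique solution, then so does (\ref{eqGX}), and the two solutions coincide. If $f(X)$ is $\overline{X}$ or $X^{\mathrm{H}}$, the converse also holds.
\end{enumerate}
\end{theorem}

\begin{proof}
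Apply Proposition \ref{prop1} to $L(X)=\sum_{j=0}^{N}A_{j}f(X)B_{j}$, which is real-linear, and is conjugate-linear for $\overline{X}$ and $X^{\mathrm{H}}$.
\end{proof}

\section{\label{sec6}Conclusion}

We have proved the reduction theorem of Zhou, Lam and Duan for $f(X)=X^{\mathrm{T}}$, $\overline{X}$ and $X^{\mathrm{H}}$, with one term or several, by splitting the auxiliary equation into $X=L(X)+C$ and $Y=-L(Y)$. The first equation carries the solvability and the general solution. The second accounts for all additional solutions of the auxiliary equation. When $f$ is conjugate-linear, the second equation is equivalent to the homogeneous form of the first. This is why the two uniqueness conditions agree for $\overline{X}$ and $X^{\mathrm{H}}$, although they can differ for $X^{\mathrm{T}}$.

\end{document}
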